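# A Short Proof of the Exactness of Primal Decomposition for Globally Coupled Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hu reformulated a convex multi-agent problem with aggregative costs and shared resources as the search for a zero of a locally computable operator. Their main theorem matches the zeros of this operator with the minimizers of the problem. We give a short proof of this theorem that rests on one fact: the linear constraints of the reformulation define a subspace whose projection is the graph of the aggregate map. Comparing costs on this subspace gives one direction, and passing to its orthogonal complement gives the other. No equation for a network multiplier has to be solved. We also deduce the convergence of their Douglas-Rachford algorithm, and we show by two examples how two of their assumptions must be read.

## I. Introduction

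In many networked systems, an agent feels the decisions of the others only through their sum. Congestion control [2] and electric vehicle charging [3] are typical cases. When the agents cooperate and can communicate only with their neighbors, one obtains a distributed aggregative optimization problem [4], often with shared resource constraints [5].

Huang and Hu [1] treat nonsmooth problems of this kind by primal decomposition. Drawing on operator splitting methods for games [6], [7], they construct an operator $\mathcal T$ whose zeros correspond to the minimizers [1, Thm. 1], and they compute a zero by the Douglas-Rachford (DR) method [1, Thm. 2]. The work lies in the first theorem, and theirs is the only proof of it that we know. It expands the inclusion $\mathbf 0\in\mathcal T\psi$ row by row, using four families of multipliers. In one direction, it shows that one family is in consensus and eliminates variables until the Karush-Kuhn-Tucker (KKT) system of the original problem appears. In the other direction, it constructs each family, which takes an additional spanning argument for the incidence matrix.

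The tools we use are known. Encoding a network-wide sum through the range of a Laplacian is part of the proof in [1], and it also appears in [8, Sec. 4.1] and [9]. Reading multipliers off an orthogonal complement is the classical argument for linear constraints, and it is applied to smooth consensus problems in [10]. The convergence of the DR method goes back to [11]; see [12, Thms. 5.15 and 26.11] and the streamlined proof in [13].

Our contributions are as follows: a) we prove [1, Thm. 1] from one description of a subspace, without any of the multiplier calculations above, and our only input from convex duality is the KKT system that [1] also takes as a preliminary; b) our proof produces a zero of the split operator on which the algorithm actually runs, from which we derive [1, Thm. 2] by the classical argument, written out in full. The proof of the main theorem occupies Appendices A and B.

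*Basic Notations:* We write $[v_i]_i$ or $[v_1;\cdots;v_m]$ for a vertical stack. For a convex set $S$, the symbols $\iota_S$, $N_S$ and $\operatorname{ri}S$ denote its indicator function, normal cone and relative interior. The convex subdifferential is $\partial$, and it is empty where the function is $+\infty$. The zero set of an operator $T$ is $\operatorname{Zer}(T)$. For a positive definite matrix $M$, we put $\|v\|_M^2:=v^TMv$.

## II. Problem Formulation and Preliminaries

### A. The Cooperative Aggregative Problem

Agent $i\in\mathcal N:=\{1,\dots,N\}$ selects $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$. Given $A_i\in\mathbb R^{l\times n_i}$ and $c\in\mathbb R^l$, let $s_i(x_{-i}):=\sum_{j\ne i}A_jx_j$ and $\mathcal X:=\prod_i\mathcal X_i$. The problem is

$$
\text{minimize }\ J(x):=\sum_i J_i(x_i,s_i(x_{-i}))\quad\text{over}\quad\tilde{\mathcal X}:=\Big\{x\in\mathcal X\ \Big|\ \sum_iA_ix_i\le c\Big\}.\tag{1}
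$$

As in [1], a minimizer is required to have finite cost. We number the assumptions as they are numbered there.

**Assumption 1.** *(Costs)* Each $J_i:\mathbb R^{n_i}\times\mathbb R^l\to\mathbb R\cup\{+\infty\}$ is closed, proper and jointly convex. A cost given only on $\mathcal X_i\times\mathbb R^l$ is extended by $+\infty$.

**Assumption 2.** *(Constraints)* The sets $\mathcal X_i$ are closed and convex. Slater's condition holds: some $x^\circ\in\tilde{\mathcal X}$ has $x_i^\circ\in\operatorname{ri}\mathcal X_i$ and $(x_i^\circ,s_i(x^\circ_{-i}))\in\operatorname{ri}\operatorname{dom}J_i$ for all $i$.

When each $\operatorname{dom}J_i$ is the whole space or $\mathcal X_i\times\mathbb R^l$, Slater's condition follows from the existence of $x\in\mathcal X$ with $\sum_iA_ix_i<c$, because $\operatorname{ri}\mathcal X$ is dense in $\mathcal X$. The wording in [1] does not mention $\operatorname{dom}J_i$. Example 1 below shows that the domains cannot be ignored.

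Under Assumptions 1 and 2, each minimizer $x$ satisfies the KKT system [1, (2)]. That is, there are $(a_i,b_i)\in\partial J_i(x_i,s_i(x_{-i}))$, $\nu_i\in N_{\mathcal X_i}(x_i)$ and $\rho\in\mathbb R^l$ with

$$
a_i+\nu_i+A_i^T\Big(\rho+\sum_{j\ne i}b_j\Big)=\mathbf 0\quad(i\in\mathcal N),\qquad \mathbf 0\le\rho\perp c-\sum_iA_ix_i\ge\mathbf 0.\tag{2}
$$

This is the condition $\mathbf 0\in\partial(J+\iota_{\tilde{\mathcal X}})(x)$, expanded by the following standard rule [14, Thms. 6.7, 23.8, 23.9]. Let $\phi_k$ be finitely many proper convex functions and let $L_k$ be linear maps. Suppose that some $x^\circ$ has $L_kx^\circ\in\operatorname{ri}\operatorname{dom}\phi_k$ for all $k$, where "ri" may be omitted for polyhedral $\phi_k$. Then $\partial(\sum_k\phi_k\circ L_k)(x)=\sum_kL_k^T\partial\phi_k(L_kx)$.

**Assumption 3.** *(Solvability)* Problem (1) has a minimizer.

The agents exchange messages in both directions along the oriented edges of a loopless graph $\mathcal G=(\mathcal N,\mathcal E)$. Put $\mathcal N_i^+:=\{j\mid(j,i)\in\mathcal E\}$ and $\mathcal N_i^-:=\{j\mid(i,j)\in\mathcal E\}$. The weight matrix $W\in\mathbb R^{N\times N}$ has $W_{ij}<0$ for $(i,j)\in\mathcal E$, has no other nonzero off-diagonal entries, and satisfies $W\mathbf 1=\mathbf 0$.

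**Assumption 4.** *(Connectivity)* The graph $\mathcal G$ is connected and $\ker W=\operatorname{span}\{\mathbf 1\}$.

In [1], the kernel property is stated as a consequence of connectivity. It holds for connected undirected graphs and, more generally, for strongly connected ones. Indeed, if $Wv=\mathbf 0$ and $v_i$ is a largest entry of $v$, then $\sum_jW_{ij}(v_j-v_i)=0$ forces $v_j=v_i$ for all $j\in\mathcal N_i^-$. Example 2 shows that the kernel property is needed.

### B. The Douglas-Rachford Iteration

Let $\mathcal A$ and $\mathcal B$ be monotone operators, and let $\Phi$ be a symmetric positive definite matrix. The resolvent $P_{\mathcal A}:=(I+\Phi^{-1}\mathcal A)^{-1}$ is characterized by

$$
\psi=P_{\mathcal A}w\iff\Phi(w-\psi)\in\mathcal A\psi,
$$

and $P_{\mathcal B}$ is defined in the same way. Starting from any $\tilde\psi^{(0)}$, the DR method computes

$$
\begin{aligned}
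\psi^{(k+1)}&=P_{\mathcal A}\tilde\psi^{(k)}, &\hat\psi^{(k+1)}&=2\psi^{(k+1)}-\tilde\psi^{(k)},\\
\bar\psi^{(k+1)}&=P_{\mathcal B}\hat\psi^{(k+1)},\quad &\tilde\psi^{(k+1)}&=\tilde\psi^{(k)}+2\gamma^{(k)}(\bar\psi^{(k+1)}-\psi^{(k+1)}).
\end{aligned}\tag{3}
$$

## III. Exactness of the Primal Decomposition

### A. The Decomposed Problem and Its Subspace

In the decomposition of [1], agent $i$ holds $x_i$, an estimate $\sigma_i\in\mathbb R^l$ of its aggregate, an auxiliary variable $y_i\in\mathbb R^l$, and a copy $y_{ji}$ of $y_j$ for each $j\in\mathcal N_i^+$. Let $\boldsymbol y$ collect all the $y_i$ and $y_{ji}$. Write $z:=[x;\sigma;\boldsymbol y]$ and $t_i:=A_ix_i+\sigma_i$. The cost and the local constraints are

$$
\begin{aligned}
f(z)&:=\textstyle\sum_iJ_i(x_i,\sigma_i),\\
\mathcal F&:=\big\{z\ \big|\ (N-1)A_ix_i-\sigma_i=W_{ii}y_i+\textstyle\sum_{j\in\mathcal N_i^+}W_{ji}y_{ji}\ \text{ for all }i\big\},\\
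\mathcal C&:=\{z\in\mathcal F\mid x\in\mathcal X,\ t_i\le c\text{ for all }i\}.
\end{aligned}
$$

The consensus constraints are $Kz=\mathbf 0$, where $K:=[G;H]$ and

$$
Gz:=[t_i-t_j]_{(j,i)\in\mathcal E},\qquad Hz:=[y_{ji}-y_j]_{(j,i)\in\mathcal E}.
$$

Let $p:=[\lambda;\mu]$ be their multipliers and let $\psi:=[z;p]$. Up to the order of the coordinates, the operator [1, (9)] is

$$
\mathcal T\psi:=\begin{bmatrix}\partial(f+\iota_{\mathcal C})(z)+K^Tp\\-Kz\end{bmatrix}.\tag{4}
$$

The variable $\omega$ of [1] interleaves $\boldsymbol y$ and $\mu$. Everything we need about the network is contained in the following lemma on the subspace

$$
\mathcal V:=\mathcal F\cap\ker K.
$$

**Lemma 1.** *Suppose Assumption 4 holds. A pair $(x,\sigma)$ extends to a point $[x;\sigma;\boldsymbol y]\in\mathcal V$ if and only if $\sigma_i=s_i(x_{-i})$ for all $i$. Consequently, every $x$ extends to a point of $\mathcal V$, and every $z\in\mathcal V$ satisfies*

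$$
f(z)=J(x),\qquad z\in\mathcal C\iff x\in\tilde{\mathcal X}.\tag{5}
$$

*Proof.* See Appendix A. ∎

The next statement is [1, Thm. 1], together with the slightly stronger conclusion (6).

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold.*

*(i) If $[x^*;\sigma^*;\boldsymbol y^*;p^*]\in\operatorname{Zer}(\mathcal T)$, then $x^*$ is a minimizer of (1).*

*(ii) For every minimizer $x^\dagger$ of (1), there are $z^\dagger=[x^\dagger;\sigma^\dagger;\boldsymbol y^\dagger]$ and $p^\dagger$ such that*

$$
\mathbf 0\in\partial f(z^\dagger)+N_{\mathcal C}(z^\dagger)+K^Tp^\dagger,\qquad Kz^\dagger=\mathbf 0.\tag{6}
$$

*In particular, $[z^\dagger;p^\dagger]\in\operatorname{Zer}(\mathcal T)$.*

*Proof.* See Appendix B. ∎

Part (i) does not use Slater's condition, and part (ii) uses it only through (2). Both theorems of this paper therefore hold under any constraint qualification that yields (2), which is exactly what [1] draws from its Assumption 2.

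### B. Operator Splitting and Convergence

In our notation, the splitting and the design matrix [1, (10)–(12)] are

$$
\mathcal A\psi:=\begin{bmatrix}\partial f(z)+\frac12G^T\lambda+H^T\mu\\-\frac12Gz\\-Hz\end{bmatrix},\qquad
\mathcal B\psi:=\begin{bmatrix}N_{\mathcal C}(z)+\frac12G^T\lambda\\-\frac12Gz\\\mathbf 0\end{bmatrix},
$$

$$
\Phi:=\begin{bmatrix}D_z^{-1}&-\frac12G^T&0\\-\frac12G&D_\lambda^{-1}&0\\0&0&D_\mu^{-1}\end{bmatrix}.
$$

The diagonal matrices $D_z$, $D_\lambda$ and $D_\mu$ hold positive step sizes: $\tau_{1i}$ for $x_i$, $\tau_{2i}$ for $\sigma_i$, $\tau_{3ji}$ for $\lambda_{ji}$, and $\tau_{4i}$ for $y_i$, $y_{ij}$ and $\mu_{ij}$. Each of $\mathcal A$ and $\mathcal B$ is a subdifferential plus a skew-symmetric matrix, and is therefore monotone. The zeros of $\mathcal A+\mathcal B$ are exactly the solutions of (6). They are zeros of $\mathcal T$, since $\partial f+N_{\mathcal C}\subseteq\partial(f+\iota_{\mathcal C})$.

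Put $\lambda_{iB}:=\sum_{j\in\mathcal N_i^+}\lambda_{ji}-\sum_{j\in\mathcal N_i^-}\lambda_{ij}$. In the inclusion $\Phi(\tilde\psi-\psi)\in\mathcal A\psi$, the term $G^T\lambda$ cancels from the first row. The inclusion becomes

$$
\begin{gathered}
(x_i,\sigma_i)=\operatorname*{argmin}_{x_i,\sigma_i}\ J_i(x_i,\sigma_i)+\tfrac12\tilde\lambda_{iB}^T(A_ix_i+\sigma_i)+\tfrac{\|x_i-\tilde x_i\|^2}{2\tau_{1i}}+\tfrac{\|\sigma_i-\tilde\sigma_i\|^2}{2\tau_{2i}},\\
\lambda=\tilde\lambda+D_\lambda G(z-\tfrac12\tilde z),\\
y_i-\tau_{4i}\textstyle\sum_{j\in\mathcal N_i^-}\mu_{ij}=\tilde y_i,\quad y_{ij}+\tau_{4i}\mu_{ij}=\tilde y_{ij},\quad\mu_{ij}+\tau_{4i}(y_i-y_{ij})=\tilde\mu_{ij}.
\end{gathered}\tag{7}
$$

In the same way, $\Phi(\hat\psi-\bar\psi)\in\mathcal B\bar\psi$ becomes

$$
\bar z=\operatorname*{argmin}_{z\in\mathcal C}\ \tfrac12\hat\lambda^TGz+\tfrac12\|z-\hat z\|^2_{D_z^{-1}},\qquad\bar\lambda=\hat\lambda+D_\lambda G(\bar z-\tfrac12\hat z),\qquad\bar\mu=\hat\mu.\tag{8}
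$$

These minimizations have closed, proper, strongly convex objectives; note that $\mathcal C\ne\varnothing$ by Lemma 1. The matrix of the linear system in the last line of (7) is the identity plus a skew-symmetric matrix, so it is invertible. Hence both resolvents are single-valued and defined everywhere.

Iteration (3) with the steps (7) and (8) is Algorithm 2 of [1], up to one index. The copy $y_{ji}$ has step size $\tau_{4j}$ in [1, (15)] but $\tau_{4i}$ in [1, (17)]. Since (3) uses the same $\Phi$ in both steps, we take $\tau_{4j}$ in both.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\Phi$ is positive definite. Let $\gamma^{(k)}\in[0,1]$ satisfy $\sum_k\gamma^{(k)}(1-\gamma^{(k)})=+\infty$. Then, from any initial point, $\psi^{(k)}$ converges to a zero of $\mathcal T$, and $x^{(k)}$ converges to a minimizer of (1).*

*Proof.* See Appendix C. ∎

## IV. Two Examples on the Assumptions

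The following examples show that Theorem 1 fails under weaker readings of the assumptions of [1]. In both, $n_i=l=1$, $A_i=1$, $\mathcal X_i=\mathbb R$, and $W_{ij}=-1$ on every edge.

**Example 1.** *(Slater's condition for $\tilde{\mathcal X}$ alone.)* Take $N=2$, both edges, and $c=0$. Let $J_i(x_i,\sigma_i)=-\sqrt{x_i}$ for $x_i\ge0$, and let $J_i=+\infty$ otherwise. The set $\tilde{\mathcal X}$ has strictly feasible points, and $x=\mathbf 0$ is the only minimizer.

By Theorem 1(i), a zero of $\mathcal T$ would have $x^*=\mathbf 0$. Adding $(\epsilon,-\epsilon,2\epsilon)$ to $(x_1^*,\sigma_1^*,y_1^*)$, with $\epsilon>0$, keeps the point in $\mathcal C$ and lowers $f$ by $\sqrt\epsilon$. So $f+\iota_{\mathcal C}$ has no subgradient at $z^*$, and $\operatorname{Zer}(\mathcal T)=\varnothing$.

**Example 2.** *(Connectivity only after forgetting directions.)* Take $N=5$ with edges $1\leftrightarrow2$, $3\leftrightarrow4$, $5\to1$ and $5\to3$, so that every agent has an out-neighbor. The vector $v=[1;1;-1;-1;0]$ satisfies $Wv=\mathbf 0$ and $\mathbf 1^Tv=0$. Multiplying (9) below by $v^T$ shows that $v^Tx=0$ on $\mathcal V$.

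With $J_i=(x_i-v_i)^2$ and $c=1$, the only minimizer is $x=v$. It extends to no point of $\mathcal V$, and hence to no zero of $\mathcal T$.

## V. Conclusions and Future Directions

The exactness of the decomposition follows from the description of $\mathcal V$ in Lemma 1. The proof of Theorem 1 uses no other property of the graph or the weights. To analyze a different encoding of the aggregates by local linear equations, it would therefore suffice to verify the corresponding version of that lemma. We have not addressed convergence rates, nor the behavior of the primal iterates when (2) has no solution.

## Appendix

### A. Proof of Lemma 1

As $\mathcal G$ is connected, $Kz=\mathbf 0$ means that $y_{ji}=y_j$ on every edge and that all $t_i$ equal one vector $t$. For such $z$, the equations of $\mathcal F$ read

$$
[NA_ix_i-t]_{i\in\mathcal N}=(W^T\otimes I_l)[y_i]_{i\in\mathcal N}.\tag{9}
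$$

Since $\operatorname{ran}W^T=(\ker W)^\perp=\mathbf 1^\perp$, this system is solvable for $[y_i]_i$ exactly when the blocks on the left sum to zero, that is, when $t=\sum_jA_jx_j$. So $(x,\sigma)$ extends to a point of $\mathcal V$ if and only if $A_ix_i+\sigma_i=\sum_jA_jx_j$ for all $i$. This is the stated condition, and substituting it into $f$ and $\mathcal C$ gives (5). ∎

### B. Proof of Theorem 1

(i) A zero $[z^*;p^*]$ satisfies $Kz^*=\mathbf 0$ and $-K^Tp^*\in\partial(f+\iota_{\mathcal C})(z^*)$. Thus $z^*\in\mathcal V\cap\mathcal C$ and $f(z^*)<+\infty$, so $x^*\in\tilde{\mathcal X}$ and $J(x^*)<+\infty$ by (5). Extend any $x\in\tilde{\mathcal X}$ to a point $z\in\mathcal V\cap\mathcal C$. The subgradient inequality gives

$$
J(x)=f(z)\ge f(z^*)-\langle p^*,K(z-z^*)\rangle=J(x^*).
$$

(ii) Extend $x^\dagger$ to a point $z^\dagger\in\mathcal V\cap\mathcal C$, and take $a_i,b_i,\nu_i,\rho$ from (2). Define vectors $g$ and $h$ by

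$$
\langle g,z\rangle:=\sum_i(a_i^Tx_i+b_i^T\sigma_i),\qquad\langle h,z\rangle:=\sum_i\nu_i^Tx_i+\rho^Tt_1.
$$

Then $g\in\partial f(z^\dagger)$. Also $h\in N_{\mathcal C}(z^\dagger)$, because on $\mathcal C$ we have $\nu_i^Tx_i\le\nu_i^Tx_i^\dagger$ and $\rho^Tt_1\le\rho^Tc=\rho^Tt_1^\dagger$.

For $z\in\mathcal V$, Lemma 1 gives $\sigma_i=\sum_{j\ne i}A_jx_j$. After this substitution, the coefficient of $x_i$ in $\langle g+h,z\rangle$ is the left side of the first equation in (2), which is zero. Therefore

$$
g+h\in\mathcal V^\perp=(\mathcal F\cap\ker K)^\perp=\mathcal F^\perp+\operatorname{ran}K^T.
$$

So $g+h+u+K^Tp^\dagger=\mathbf 0$ for some $u\in\mathcal F^\perp$ and some $p^\dagger$. Since $\mathcal C\subseteq\mathcal F$, the vector $h+u$ still belongs to $N_{\mathcal C}(z^\dagger)$. This proves (6). ∎

### C. Proof of Theorem 2

This is the classical argument [11], [12], specialized to finite dimensions. Norms and inner products are those induced by $\Phi$. Set $R:=(2P_{\mathcal B}-I)(2P_{\mathcal A}-I)$ and $w_k:=\tilde\psi^{(k)}$. Then (3) reads $w_{k+1}=(1-\gamma^{(k)})w_k+\gamma^{(k)}Rw_k$.

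Given $w$ and $w'$, let $d:=P_{\mathcal A}w-P_{\mathcal A}w'$ and $e:=w-w'-d$. Monotonicity of $\mathcal A$ gives $\langle d,e\rangle\ge0$, and hence $\|d-e\|\le\|d+e\|$. This says that $2P_{\mathcal A}-I$ is nonexpansive. The same holds for $\mathcal B$, so $R$ is nonexpansive.

By the characterization of the resolvents, the equations $\psi=P_{\mathcal A}w$ and $Rw=w$ hold together exactly when $\Phi(w-\psi)\in\mathcal A\psi\cap(-\mathcal B\psi)$. Thus $P_{\mathcal A}$ maps the fixed points of $R$ onto $\operatorname{Zer}(\mathcal A+\mathcal B)$. The latter set is nonempty by Assumption 3 and (6), so $R$ has a fixed point.

For every fixed point $w$, expanding the square and using $\|Rw_k-w\|\le\|w_k-w\|$ yields

$$
\|w_{k+1}-w\|^2\le\|w_k-w\|^2-\gamma^{(k)}(1-\gamma^{(k)})\|Rw_k-w_k\|^2.\tag{10}
$$

Hence $(w_k)$ is bounded, and summing (10) shows that $\liminf_k\|Rw_k-w_k\|=0$. Some subsequence therefore converges to a fixed point $w^*$. By (10) with $w=w^*$, the whole sequence converges to $w^*$.

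Finally, $P_{\mathcal A}$ is continuous, so $\psi^{(k)}\to P_{\mathcal A}w^*\in\operatorname{Zer}(\mathcal A+\mathcal B)\subseteq\operatorname{Zer}(\mathcal T)$. By Theorem 1(i), the limit of $x^{(k)}$ is a minimizer of (1). ∎
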